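# A Complete Calculus of Interactions for Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The do-calculus for partial ancestral graphs (PAGs) tells us when two post-intervention probabilities agree in every causal structure of a Markov equivalence class. This paper treats linear and multiplicative identities among any number of such probabilities. There are two main results. The first is a necessary and sufficient graphical condition for a PAG to entail that a set of interventions has no interaction. Invariance under interventions, characterized by Zhang (2008a) and Jaber et al. (2022), is the case of order one. The resulting rule generates every valid identity of either kind. The existing calculi do not, and neither does any calculus whose rules relate a bounded number of experimental regimes. The second result is a polynomial-time algorithm that decides whether a PAG entails a given identity.

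**Keywords:** ancestral graphs, do-calculus, interaction, invariance, Markov equivalence

## 1. Introduction

One reason to learn causal structure is to predict the outcome of one experiment from observations or from other experiments. When the causal graph is known, the do-calculus of Pearl (1995) supplies equations for this purpose. Conditional independence facts, however, determine only an equivalence class of graphs, represented by a PAG. We then need the equations that hold throughout the class.

Zhang (2008a) gave a sound do-calculus for PAGs. His main theorem (Theorem 30) states necessary and sufficient conditions for a conditional probability to be invariant under an intervention. Jaber et al. (2022) made the calculus *atomically complete*: each of their rules applies exactly when Pearl's rule applies in every graph of the class. They also proved it complete for identifying conditional effects from observational data. Chen and Mooij (2026) extended atomic completeness to selection bias, and Park and Lee (2026) treated the identification of counterfactuals.

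A PAG entails more than these calculi can derive. Consider $A\circ\!\!-\!\!\circ Y\circ\!\!-\!\!\circ B$, with $A$ and $B$ non-adjacent. Either of $A$ and $B$ may cause $Y$, so the distribution of $Y$ is not entailed to be invariant under either intervention. But they cannot both cause $Y$, and therefore

$$P(y\mid do(a),do(b))=P(y\mid do(a))+P(y\mid do(b))-P(y).\tag{1}$$

Different members of the class satisfy (1) for different reasons. Zhang (2008a, Figure 8) noticed that ancestral graphs carry disjunctive information of this sort, and that a single manipulated graph cannot express it.

We determine all the linear and multiplicative consequences of such information. Section 4 gives one rule, of which invariance and (1) are the cases of order one and two. We characterize exactly when it applies, prove it complete, and show that its order cannot be bounded. Section 5 decides in polynomial time whether an arbitrary identity is entailed. As in Zhang (2008a), latent confounders are allowed and selection bias is not.

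## 2. Causal Bayesian Networks and Their Identities

Let $O$ be a set of $n$ observed variables. From here on, lower-case letters denote vertices and capitals denote sets. A *diagram* is a graph on $O$ with directed and bi-directed edges and no directed cycle. Two vertices may be joined by one edge of each kind.

A causal DAG with latent variables projects to a diagram. The projection has $a\to b$ if there is a directed path from $a$ to $b$ whose interior is latent, and $a\leftrightarrow b$ if some latent variable has such paths to both. A *model of* a diagram $G$ is a causal Bayesian network, with finite state spaces and positive probabilities, whose projection is a subgraph of $G$.

As in the rules of the do-calculus, all terms of an equation are evaluated at one generic assignment $o$ of values to $O$. We write $P_U(Y\mid Z)$ for $P(o_Y\mid do(o_U),o_Z)$.

**Definition 1 (Identity)** *A query is a triple $q=(Y,Z,U)$ of disjoint subsets of $O$. Its value is*

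$$[q]=P_U(Y\mid Z)\ \text{ if }Y\ne\emptyset,\qquad [q]=\log P_U(Z)\ \text{ if }Y=\emptyset .$$

*An identity is an equation $\sum_q c_q[q]=0$ with rational coefficients. It holds in $G$ if it is true for every model of $G$ and every $o$.*

Queries of the first kind express linear equations among conditional post-intervention probabilities. Those of the second kind express equations between products of such probabilities.

For $Y\subseteq S\subseteq O\setminus U$, let $q|S=(Y,Z\cap S,O\setminus S)$. We write $s\le q$ if $s=q|S$ for some $S$. For $J\subseteq O\setminus(Y\cup U)$, let $q_J=(Y,Z\setminus J,U\cup J)$. This is $q$ under a further intervention on $J$. The *interaction* of a set $X\subseteq O\setminus(Y\cup U)$ on $q$ is

$$\Delta_X(q)=\sum_{J\subseteq X}(-1)^{|J|}[q_J],$$

and $|X|$ is its *order*. Thus $\Delta_{\{x\}}(q)=0$ says that $[q]$ is invariant under intervention on $x$.

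**Definition 2 (Core)** *Given $G$ and $q=(Y,Z,U)$, let $A$ be the set of ancestors of $Y\cup Z$ in $G-U$, each vertex being its own ancestor. A link is an edge between vertices of $A$ that is bi-directed, or is directed with its tail outside $Z$. The blocks are the connected components of $A$ under links.*

*If $Y\neq\emptyset$, then $q$ has one core, the union of the blocks that meet $Y$. If $Y=\emptyset$, every block is a core. The query is tight in $G$ if $O\setminus U$ is a core.*

Blocks are the ancestral components used in conditional identification (Tian, 2004; Correa et al., 2021). The next two lemmas collect what we need about a single diagram. Their proofs use standard tools: the factorization of Tian and Pearl (2002), and parity models in the manner of Shpitser and Pearl (2006).

**Lemma 3** *In every model of $G$, $[q]=\sum_S[q|S]$, where $S$ ranges over the cores of $q$. Each such $q|S$ is tight. If $q|T$ is tight, then $T$ is contained in exactly one core of $q$.*

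**Proof** Deferred to Appendix B. ■

For an identity with coefficients $c$, put $\hat c(s)=\sum_{q\ge s}c_q$.

**Lemma 4** *The following are equivalent.*

*(i) The identity holds in $G$.*

*(ii) $\hat c(s)=0$ for every $s$ that is tight in $G$.*

*(iii) $\hat c(q|S)=0$ whenever $c_q\ne0$ and $S$ is a core of $q$ in $G$.*

**Proof** Deferred to Appendix B. ■

**Corollary 5** *$\Delta_X(q)=0$ holds in $G$ if and only if no core of $q$ contains $X$.*

**Proof** Here $\hat c(s)=0$ unless $s=q|T$ for some $T$. Moreover $\hat c(q|T)=\sum_{J\subseteq X\setminus T}(-1)^{|J|}$, which is nonzero exactly when $X\subseteq T$. Apply Lemmas 3 and 4. ■

## 3. Ancestral Graphs

An *inducing path* in a diagram is a path whose interior vertices are all colliders and are all ancestors of an endpoint. The *maximal ancestral graph* (MAG) of $G$ joins $a$ and $b$ when $G$ has an inducing path between them. The edge is $a\to b$ if $a$ is an ancestor of $b$, and is bi-directed if neither is an ancestor of the other.

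A MAG has the same m-separations and ancestor relations as its diagram. It has no inducing path between non-adjacent vertices, and no edge has an arrowhead at an ancestor of its other end (Richardson and Spirtes, 2002). The PAG $\mathcal P$ of a Markov equivalence class of MAGs shows the edge marks common to the class, with circles elsewhere. A path in $\mathcal P$ is *possibly directed* if none of its edges has an arrowhead at its earlier end.

**Definition 6 (Validity)** *A diagram is represented by $\mathcal P$ if its MAG is in the class of $\mathcal P$. An identity is valid given $\mathcal P$ if it holds in every diagram represented by $\mathcal P$.*

Restricting to faithful models would give the same notion, since they are dense (Meek, 1995).

An edge $a\to b$ is *visible* if it has a *witness*. This is a path into $a$, from a vertex not adjacent to $b$, whose interior vertices, if any, are colliders and parents of $b$ (Zhang, 2008a, Definition 8). Otherwise the edge is *invisible*.

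Let $\mathcal P^*$ be $\mathcal P$ with every $\circ\!\!\to$ changed to $\to$. We write $a-b$ for a *circle edge* $a\circ\!\!-\!\!\circ b$, and $a\,{*\!\!\to}\,b$ for either $a\to b$ or $a\leftrightarrow b$. The circle edges form the *circle graph* on $O$, whose components are called *buckets*. We use three known facts.

**Proposition 7 (Zhang)**

*(a) If $G$ contains $a\leftrightarrow b$ and its MAG contains $a\to b$, then $a\to b$ is invisible.*

*(b) In $\mathcal P^*$, $a\to b-c$ implies $a\to c$, and $a\leftrightarrow b-c$ implies $a\leftrightarrow c$.*

*(c) Orienting the circle graph acyclically and without unshielded colliders turns $\mathcal P^*$ into a MAG in the class of $\mathcal P$.*

Part (a) follows from Lemma 9 of Zhang (2008a). Parts (b) and (c) come from Lemmas 3.3.1 and 3.3.4 of Zhang (2006); see also Lemma A.1 and Theorem 2 of Zhang (2008b). The lemma cited for (b) says that in $\mathcal P$ an edge from $a$ into $b$, and a circle at $b$ on an edge to $c$, force an edge from $a$ into $c$, which is not bi-directed if $a\to b$. Applied to $c\leftrightarrow a\circ\!\!\to b$, it also excludes $a\leftrightarrow c$ when $a\circ\!\!\to b-c$. Symmetry between $b$ and $c$ then gives (b).

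We call the MAGs in (c) *principal*. In a principal MAG, the *circle parents* of a vertex are its parents along circle edges. By (b), every edge within a bucket is a circle edge. So the absence of unshielded colliders in (c) means that the circle parents of each vertex form a clique. The next lemma is a form of the loyal equivalent graph construction of Zhang and Spirtes (2005).

**Lemma 8** *For every MAG $M_0$ in the class of $\mathcal P$, some principal MAG contains all the directed edges of $M_0$.*

**Proof** Orient the circle edges along a topological order of $M_0$. This retains the directed edges of $M_0$, so every arrowhead of the result occurs in $M_0$. An unshielded collider on circle edges would therefore occur in $M_0$, and would be shown in $\mathcal P$. Hence there is none. ■

## 4. The Interaction Calculus

By Corollary 5, we must decide whether a *single* diagram in the class places all of $X$ in one core. It is not enough to test the members of $X$ separately. Following Zhang (2008a), we treat MAGs first and PAGs second.

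Given a MAG $M$, a query $q=(Y,Z,U)$ and a set $K\subseteq O\setminus U$, let

$$K^+=K\cup\{z\in Z: z\to k\text{ is an invisible edge of }M\text{ for some }k\in K\}.$$

Visibility always refers to the whole graph, including $U$. The first lemma bounds the effect of hidden confounding on cores. The second shows that the bound is attained.

**Lemma 9** *Let $G$ have MAG $M_0$, and let $M$ be a Markov equivalent MAG that contains every directed edge of $M_0$. There is a diagram $G'\supseteq G$ with MAG $M$ such that, for every query $q$ and every core $S$ of $q$ in $G'$, some core $K$ of $q$ in $M$ satisfies $K\subseteq S\subseteq K^+$.*

**Proof** Deferred to Appendix B. ■

**Lemma 10** *For every MAG $M$ and set $K$, there is a diagram $G\supseteq M$ with MAG $M$ in which each vertex with an invisible edge into $K$ is both a parent and a spouse of some vertex of $K$. Consequently, if $q|K$ is tight in $M$ and $K\subseteq S\subseteq K^+$, then $q|S$ is tight in $G$.*

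**Proof** Deferred to Appendix B. ■

Zhang (2008a, Lemma 10) showed that any one invisible edge can be confounded. An arbitrary set of them cannot, so the edges in Lemma 10 must be chosen with care.

**Theorem 11 (Interactions given a MAG)** *$\Delta_X(q)=0$ holds in every diagram with MAG $M$ if and only if no core $K$ of $q$ in $M$ has $X\subseteq K^+$.*

**Proof** If the identity fails in $G$, it fails in the diagram $G'$ of Lemma 9, taken with $M_0=M$. Corollary 5 then gives $X\subseteq S\subseteq K^+$. Conversely, Lemmas 10 and 3 place $K^+$ within a core in some diagram with MAG $M$. ■

To pass to PAGs, we need a description of cores that does not depend on an orientation.

**Definition 12 (Anchor)** *Let $q=(Y,Z,U)$. If $Y\ne\emptyset$, the only anchor of $q$ is $Y$. If $Y=\emptyset$, the anchors are*

- *the singletons $\{r\}$ with $r\notin Z\cup U$, where $r$ is called the root; and*
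- *the districts, that is, the components of $Z$ under the bi-directed edges of $\mathcal P$.*

*Let $M$ be a principal MAG. The base of a district is the district itself. The base of any other anchor $W$ is the core of $(W,Z,U)$ in $M$. We say that $M$ suits an anchor if the root, when there is one, is an ancestor of $Z$ in $M-U$.*

The following notions refer to $\mathcal P$ alone. The *hull* $R$ of a district is the district itself. For any other anchor $W$, let $\hat A$ consist of the vertices with a possibly directed path to $W\cup Z$ that avoids $U$. A *firm link* is an edge of $\mathcal P^*$ within $\hat A$ of one of three kinds: bi-directed, directed with its tail outside $Z$, or a circle edge with both ends outside $Z$. The *hull* $R$ is then the set of vertices connected to $W$ by firm links, including $W$.

**Definition 13 (Responsiveness)** *Fix an anchor $W$ with hull $R$. Let $x$ be a vertex and $N$ a clique of its circle neighbors.*

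1. *A vertex $v$ is **exposed** to $x$ given $N$ if $v$ is adjacent to every member of $N$ (so $v\notin N$), and either $x-v$, or $x\to v$ is an edge of $\mathcal P^*$ with no witness in $\mathcal P^*$.*
2. *If $W$ is a district, $x$ is **inside** given $N$ when $x\in W$. Otherwise, $x$ is inside given $N$ when either*
   - *$x\in R\setminus Z$, and some possibly directed path from $x$ to $W\cup Z$ avoids $U\cup N$; or*
   - *$x\in Z$, and $R$ meets $N\cup\{x\}$.*
3. *$x$ is **responsive** given $N$ if it is inside, or if $x\in Z$ and some vertex of $R$ is exposed to it.*

Although the base depends on the whole orientation, the membership of each vertex depends only on its own circle parents. A similar reduction to parent sets underlies the method of Maathuis et al. (2009) for graphs without latent variables.

**Lemma 14** *Let $M$ be principal, let $K$ be the base of an anchor, and let $N(x)$ be the set of circle parents of $x$. Then:*

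- *$x\in K$ if and only if $x$ is inside given $N(x)$;*
- *$x\in K^+$ if and only if $x$ is responsive given $N(x)$;*
- *$M$ suits an anchor with root $r$ if and only if some possibly directed path from $r$ to $Z$ avoids $U\cup N(r)$.*

**Proof** Deferred to Appendix B. ■

Let $\mathcal F(q)$ be the family of all $S$ such that $K\subseteq S\subseteq K^+$, where $K$ is the base of some anchor in some principal MAG that suits it.

**Lemma 15** *(a) Every diagram represented by $\mathcal P$ is contained in a represented diagram in which every core of every query $q$ belongs to $\mathcal F(q)$.*

*(b) If $S\in\mathcal F(q)$, then $q|S$ is tight in some diagram represented by $\mathcal P$.*

**Proof** Let $K$ be a core of $q$ in a principal MAG $M$. We claim that $K$ is the base of an anchor that $M$ suits. This is immediate if $Y\ne\emptyset$, so let $Y=\emptyset$. If $K$ contains some $r\notin Z$, then $r$ is an ancestor of $Z$ in $M-U$. So $q$ and $(\{r\},Z,U)$ have the same blocks, and $K$ is the base of $\{r\}$. If $K\subseteq Z$, its links are bi-directed and it is a district. Lemmas 8 and 9 now give (a).

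Conversely, the base $K$ of an anchor that $M$ suits is a core of $q$ or a district. In both cases $q|K$ is tight in $M$, and Lemma 10 gives (b). ■

Our criterion is a constrained form of simplicial elimination (Fulkerson and Gross, 1965).

> **Peeling for an anchor $W$ and a set $X$.** Start with the circle graph. As long as possible, delete a vertex $v$ whose set $N$ of remaining neighbors satisfies the following:
>
> (P1) $N$ is a clique;
>
> (P2) if $v\in X$, then $v$ is responsive given $N$;
>
> (P3) if $v$ is the root, some possibly directed path from $v$ to $Z$ avoids $U\cup N$.
>
> Conditions (P2) and (P3) are read in the original PAG. Peeling *succeeds* if it deletes every vertex, and *fails* otherwise.

**Theorem 16 (Interaction calculus given a PAG)** *Let $\mathcal P$ be a PAG.*

*(a) The identity $\Delta_X(q)=0$ is valid given $\mathcal P$ if and only if peeling fails for every anchor of $q$. The outcome of peeling does not depend on the order of deletions, and can be found in time $O(n^4)$ per anchor.*

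*(b) An identity is valid given $\mathcal P$ if and only if it is a formal linear combination of identities licensed by (a).*

**Proof** (a) By Corollary 5 and Lemmas 3 and 15, the identity is invalid exactly when some member of $\mathcal F(q)$ contains $X$. By Lemma 14, this happens exactly when, for some anchor, there is a principal MAG in which every $v$ satisfies (P1)–(P3) with $N=N(v)$.

If peeling succeeds, orient each circle edge toward the end that was deleted first. This gives such a MAG.

Conversely, suppose such a MAG exists. Conditions (P1)–(P3) pass from $N$ to every $N'\subseteq N$. The only case needing comment is that of a vertex in $Z$ which is inside because some $w\in N$ lies in $R$. Then either $w\in N'$, or $w$ is exposed given $N'$ because $N$ is a clique.

At any stage of peeling, take the remaining vertex that is last in a topological order of the MAG. Its remaining neighbors are among its circle parents, so it can be deleted. Hence every run succeeds.

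There are $O(n^2)$ deletion tests, each taking time $O(n^2)$. The edges with witnesses can be found beforehand by one graph search per edge.

(b) Linear combinations of valid identities are valid. For the converse we use Möbius inversion, as in the Hammersley–Clifford theorem (see Lauritzen, 1996). For $s=(Y,Z,U)$, put $X_s=O\setminus(Y\cup U)$. As formal sums, $[q]=\sum_{s\le q}\Delta_{X_s}(s)$, and so

$$\sum_q c_q[q]=\sum_s\hat c(s)\,\Delta_{X_s}(s).$$

Suppose the identity is valid and $\hat c(s)\ne0$. By Lemma 4, $s$ is tight in no represented diagram. A core containing $X_s$ would equal $O\setminus U$, so no such core exists. By Corollary 5, $\Delta_{X_s}(s)=0$ is valid, and it is therefore licensed by (a). ■

For an illustration, let $\mathcal P$ be a star of circle edges with center $y$, and let $q=(\{y\},\emptyset,\emptyset)$. A leaf in $X$ cannot be deleted before $y$, and $y$ cannot be deleted while two leaves remain. So all interactions of order at least two vanish. For every set $X$ of leaves we obtain

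$$P_X(y)=P(y)+\sum_{x\in X}\bigl(P_x(y)-P(y)\bigr),$$

which generalizes (1). Joint effects have been recovered from single interventions under additivity assumptions (Saengkyongam and Silva, 2020; Kekić et al., 2025). Here the additivity follows from the PAG.

For a multiplicative example, let the edges of $\mathcal P^*$ be $a-m-b$ and $a\to c\leftarrow b$. Take $q=(\emptyset,\{a,b,c\},\{m\})$ and $X=\{a,b\}$. For the anchor $\{a\}$, the vertex $b$ is never responsive, and symmetrically for $\{b\}$. For the anchor $\{c\}$, neither $a$ nor $b$ can be deleted before $m$, and $m$ cannot be deleted while both remain. Hence

$$P_m(a,b,c)\,P_{m,a,b}(c)=P_{m,a}(b,c)\,P_{m,b}(a,c).$$

The earlier characterizations correspond to order one. By Lemma 4, $P_U(Y\mid Z)$ is entailed to be invariant under intervention on a set $X$ exactly when $\Delta_{\{x\}}(Y,Z,U)=0$ is valid for each $x\in X$. The case $U=\emptyset$ is the subject of Zhang's main theorem. The cases $X\subseteq Z$ and $X\cap Z=\emptyset$ are the second and third rules of Jaber et al. (2022). An instance of the first rule is valid exactly when both of its sides are invariant.

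Some identities with more terms were also known, notably the decomposition by regions of Jaber et al. (2019), which gives a sufficient condition for a four-term product identity. The next theorem shows that rules of bounded size cannot suffice.

A *family* assigns a positive distribution on $O\setminus U$ to each $U\subseteq O$ and each value of $U$. A statement about families *involves at most $k$ regimes* if its truth depends only on the distributions for $k$ fixed sets $U$. It may be an equation, an inequality or a disjunction. It is valid if it is true in every model of every represented diagram.

**Theorem 17** *For every $k\ge2$, there is a PAG on $2k$ vertices with a valid identity of order $k$ that is not a logical consequence of all the valid statements involving at most $k$ regimes.*

**Proof** Let $A=\{a_1,\dots,a_k\}$ and $B=\{b_1,\dots,b_k\}$. Put a complete DAG on $A$, and add $b_i\leftrightarrow b_j$ and $a_i\to b_j$ for all $i\ne j$. This is a MAG whose only non-adjacent pairs are $a_i,b_i$.

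A set separating $a_i$ from $b_i$ must contain every other $a_j$ and no $b_j$, so it is exactly $A\setminus\{a_i\}$. All orderings of $A$ therefore give Markov equivalent MAGs. The arrowheads at $B$ are fixed by the unshielded colliders $a_i\to b_j\leftrightarrow b_i$. Thus $\mathcal P^*$ is this graph with circle edges within $A$.

Take $q=(B,A,\emptyset)$ and $X=A$. The hull is $B$. The first $a_j$ to be deleted would have $N=A\setminus\{a_j\}$, but no vertex of $B$ is adjacent to all of $A$. So peeling fails, and $\Delta_A(q)=0$ is valid.

Let all variables take the values $\pm1$. Consider the family that is uniform under every nonempty intervention and has observational distribution

$$2^{-2k}\Bigl(1+2^{1-2k}\prod_i b_i\Bigr).\tag{2}$$

It violates $\Delta_A(q)=0$, since exactly one term differs from $2^{-k}$. It remains to show that on any $k$ regimes this family agrees with a model of a represented diagram. If none of the $k$ sets is empty, independent fair signs will do. Otherwise, choose $j$ such that $\{a_j\}$ is not among the sets.

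Order $A$ with $a_j$ last. Then all the edges $a_i\to b_j$ are invisible. By Lemma 10, some represented diagram contains this MAG and has $v\leftrightarrow b_j$ for every $v$ in $V=O\setminus\{a_j,b_j\}$. Put a latent fair sign $\ell_v$ on each of these edges, let $a_j$ be a fair sign, and set

$$P(v\mid\ell_v)=\tfrac12\bigl(1+\tfrac12v\ell_v\bigr)\quad(v\in V),\qquad 
P(b_j\mid\text{parents})=\tfrac12\Bigl(1+\tfrac12b_j\prod_{v\in V}\ell_v\prod_{i\ne j}a_i\Bigr).$$

Averaging over the latent signs gives (2). An intervention on any set containing a vertex other than $a_j$ removes one of these factors, and the average is then uniform. So the model agrees with the family on the $k$ regimes. ■

Each rule of the existing PAG calculi involves at most two regimes, and the laws of probability hold in every family. Those calculi are therefore incomplete for identities. This is consistent with their completeness for identification from observational data.

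## 5. Deciding Identities

The derivation in Theorem 16(b) may use exponentially many instances of the rule. Validity can nevertheless be decided efficiently, because $\mathcal F(q)$ has a short description.

For families of subsets of two disjoint sets, let $\mathcal A\otimes\mathcal B=\{S\cup T:S\in\mathcal A,\ T\in\mathcal B\}$. A *circuit* builds a family by unions and such products, and may reuse intermediate results. It starts from the empty family, $\{\emptyset\}$ and the families $\{\{x\}\}$.

**Lemma 18** *Given $\mathcal P$ and $q$, a circuit for $\mathcal F(q)$ can be constructed in polynomial time.*

**Proof** Deferred to Appendix B. ■

**Theorem 19** *Whether an identity is valid given a PAG can be decided deterministically in time polynomial in $n$ and the length of the identity.*

**Proof** Let the identity be $\sum_{i=1}^m c_i[q_i]=0$, with $q_i=(Y_i,Z_i,U_i)$. By Lemmas 4 and 15, it is valid if and only if

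$$\hat c(q_i|S)=0\quad\text{for all }i\text{ and all }S\in\mathcal F(q_i).\tag{3}$$

Fix $i$, and index vectors by the $j$ with $Y_j=Y_i$. For a set $S$, let $\chi_S(j)=1$ if $S\cap U_j=\emptyset$ and $S\cap Z_j=S\cap Z_i$, and let $\chi_S(j)=0$ otherwise. For $S\in\mathcal F(q_i)$ we have $\hat c(q_i|S)=\sum_jc_j\chi_S(j)$. So it suffices to check (3) on a basis of the span of these vectors $\chi_S$.

We compute a basis at every gate of the circuit, as in the identity test of Raz and Shpilka (2005). At a union, the two input bases together span the required space. At a product, their pairwise coordinatewise products span it, because $\chi_{S\cup T}$ is the coordinatewise product of $\chi_S$ and $\chi_T$. In either case Gaussian elimination selects a basis of at most $m$ of these vectors. All retained vectors have entries in $\{0,1\}$, so the computation takes polynomial time. ■

For a single known graph, Kang and Tian (2007) study polynomial constraints on post-intervention distributions, and Freni et al. (2026) study the verification of proposed formulas. Theorem 19 concerns a narrower class of equations, but decides them over a whole equivalence class. Some such restriction is needed. Appendix A shows that the problem is coNP-hard once sums and products may be nested.

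## 6. Conclusion

Invariance under interventions is the first of an unbounded sequence of properties that a PAG can entail. Theorem 16 characterizes all of them, and shows that they generate every valid linear or multiplicative identity. Theorem 17 shows that rules of bounded order cannot replace them. Theorem 19 decides validity in polynomial time.

Our identities use a common assignment of values and contain no summation over values. We have not treated identities with such summations, nor selection bias. The latter would require a different criterion, since (1) can fail when selection acts on $A,Y$ and on $Y,B$.

## Appendix A. Nested Sums and Products

**Proposition 20** *It is coNP-hard to decide whether an expression built from post-intervention probabilities with $+$, $-$ and $\times$ vanishes in every model of every diagram represented by a given PAG.*

**Proof** Given a list of triples $(a,b,c)$, it is NP-complete to decide whether some linear order puts $b$ between $a$ and $c$ in every triple (Opatrny, 1979). Take the complete PAG of circle edges, and put

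$$d(a,b)=\bigl(P_{O\setminus\{b\}}(b)-P_{O\setminus\{a,b\}}(b)\bigr)^2,\qquad 
E=\prod_{(a,b,c)}\bigl(d(a,b)d(b,c)+d(c,b)d(b,a)\bigr).$$

By Corollary 5, $d(a,b)=0$ unless the diagram contains $a\to b$. So if $E\ne0$ in a model, any topological order of its diagram satisfies all the triples.

Conversely, given a satisfying order, take the corresponding complete DAG with binary variables. Let each variable equal 1 with probability $(1+t)/(n+1)$, where $t$ of its parents equal 1. At $o=(1,\dots,1)$ we have $d(a,b)>0$ whenever $a$ precedes $b$. Hence $E>0$. ■

## Appendix B. Proofs of the Lemmas

A *collider walk* may repeat vertices, and has a collider at every interior position. A collider walk between distinct vertices can be shortened to a collider path by cutting out closed subwalks. We begin with two auxiliary lemmas. In a MAG, write $a\prec b$ if $a\to b$ is an invisible edge.

**Lemma 21** *(a) Let $a\prec b$. If $c\to a$, then $c\to b$. If $c\leftrightarrow a$, then $c\leftrightarrow b$ or $c\prec b$.*

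*(b) The relation $\prec$ is transitive.*

**Proof** (a) The vertex $c$ is adjacent to $b$, since otherwise it gives a witness. As the graph is ancestral, the edge is into $b$, and it is directed if $c\to a$. Suppose $c\leftrightarrow a$ and $c\to b$ has a witness. Extending that witness to $a$, or stopping it at $a$ if it passes through $a$, gives a witness for $a\to b$. This is a contradiction.

(b) Let $a\prec b\prec c$. By (a), $a\to c$. Suppose $v_m,\dots,v_0=a$ is a witness for this edge, and let $j$ be largest with $v_j\prec b$. If $j=m$, then $v_m\to b$ is a witness for $b\to c$. Otherwise (a) gives an edge from $v_{j+1}$ into $b$, which is bi-directed unless $j+1=m$. Then $v_m,\dots,v_{j+1},b$, stopped at the first occurrence of $b$, is a witness for $b\to c$. Both cases contradict $b\prec c$. ■

**Lemma 22** *Let $M$ be principal, and let $x$ have circle parents $N$.*

*(a) $x$ is an ancestor of a set $T$ in $M-U$ if and only if some possibly directed path from $x$ to $T$ avoids $U\cup N$. If some possibly directed path from $x$ to $T$ avoids $U$, then the bucket of $x$ contains an ancestor of $T$ in $M-U$.*

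*(b) $v$ is exposed to $x$ given $N$ if and only if $x\prec v$.*

*(c) Let $v$ be exposed to $x$ given $N$. Then so is every circle parent of $v$ outside $N\cup\{x\}$. If $v$ is not in the bucket of $x$, then so is every vertex in the bucket of $v$.*

**Proof** (a) A directed path from $x$ avoids $N$ by acyclicity. Conversely, take a shortest possibly directed path that avoids the specified set. By Proposition 7(b), it consists of a chordless path of circle edges followed by directed edges of $\mathcal P^*$. This proves the second assertion. If the path avoids $N$, its first edge is out of $x$ in $M$. The absence of unshielded colliders on circle edges then makes the whole path directed.

(b) If $x\prec v$, then $v$ is exposed, by Lemma 21(a) and because a witness in $\mathcal P^*$ is a witness in $M$.

Conversely, let $v$ be exposed. Then $x\to v$ is in $M$. Suppose this edge has a witness in $M$, and let $c,w_1,\dots,w_m=x$ be a shortest one.

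Its first edge is not a circle edge. For $m=1$ that would put $c$ in $N$, making it adjacent to $v$. For $m>1$, Proposition 7(b) would give $c\leftrightarrow w_2$ and a shorter witness. The other edges are bi-directed, so the path lies in $\mathcal P^*$.

No edge $w_i\to v$ is a circle edge either. Otherwise Proposition 7(b) would make $c$ adjacent to $v$ if $i=1$, and would give $w_{i-1}\leftrightarrow v$ if $i>1$. So $x\to v$ is an edge of $\mathcal P^*$ with a witness there, a contradiction.

(c) If $v$ is in the bucket of $x$, its circle parents form a clique containing $N\cup\{x\}$, and the claim follows.

Otherwise it suffices to treat a circle neighbor $v'$ of $v$. All of $N\cup\{x\}$ are parents of $v$ in $\mathcal P^*$, and hence of $v'$. Suppose $c,w_1,\dots,w_m=x$ is a witness for $x\to v'$ in $\mathcal P^*$. Every $w_i$ is then a parent of the whole bucket of $v$. Since $c\,{*\!\!\to}\,w_1$, the vertex $c$ is outside that bucket. An edge between $c$ and $v$ would be into $v$, as $M$ is ancestral, and would then make $c$ adjacent to $v'$. So there is no such edge, and the path is a witness for $x\to v$, a contradiction. ■

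### Proof of Lemma 3

A shortest directed path in $G-U$ from a vertex of $A$ to $Y\cup Z$ consists of links, so it stays in one block. Hence, if $S$ is a core, the blocks of $q|S$ are exactly the blocks of $q$ within $S$. In particular $q|S$ is tight. For any $T$, each block of $q|T$ lies in a block of $q$. This gives the last assertion.

Write $Q[C]=P_{O\setminus C}(C)$. We use three properties from Tian and Pearl (2002):

- if $C'\subseteq C$ is closed under parents within $C$, then summing $Q[C]$ over the values of $C\setminus C'$ gives $Q[C']$;
- $Q[C]$ factorizes over any partition of $C$ that no bi-directed edge crosses;
- $Q[C]$ depends only on the values of $C$ and its parents.

By the first, $P_U(Y\cup Z)$ and $P_U(Z)$ are marginals of $Q[A]$. By the second, $Q[A]=\prod_KQ[K]$ over the blocks $K$. By the third, $Q[K]$ involves no variable of $A\setminus(Z\cup K)$. Therefore

$$P_U(B)=\prod_KP_{O\setminus K}(B\cap K)\qquad\text{for }B=Z\text{ and for }B=Y\cup Z.$$

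If $Y=\emptyset$, take logarithms. Otherwise take the quotient of the two equations. The blocks that miss $Y$ cancel, leaving the same expression as for $q|S$. ■

### Proof of Lemma 4

By Lemma 3, (ii) implies (iii).

Assume (iii). Expanding each query over its cores rewrites the left side of the identity as $\sum_s d_s[s]$, with $s$ tight. By the last assertion of Lemma 3, $\hat c(s)=\sum_{t\ge s}d_t$ for every tight $s$. A maximal $s$ with $d_s\ne0$ would violate (iii). So every $d_s$ is zero, and (i) holds.

Assume (i). We first separate the different sets $Y$. Given a model, attach to each observed $v$ an independent coin with probability $\lambda_v$ of heads, which no mechanism reads, and extend $o_v$ by heads. This multiplies $[q]$ by $\prod_{v\in Y}\lambda_v$ if $Y\neq\emptyset$, and adds $\sum_{v\in Z}\log\lambda_v$ otherwise. The square-free monomials in the $\lambda_v$, including 1, and the functions $\log\lambda_v$ are linearly independent. So the terms with any one $Y$ form an identity that holds in $G$.

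Let $s=(Y,Z,U)$ be tight, and put $C=O\setminus U$ and $H=C\setminus(Y\cup Z)$. Choose one outgoing link for each $h\in H$. These edges form a forest, since a cycle among them would be directed. Extend it to a forest $F$ of links whose components are the blocks.

We attach a variable $\xi_e$ to each $e\in F$, and define a product distribution $\mu$ as follows.

- For a bi-directed edge $e$, $\xi_e$ is a latent fair sign.
- A vertex $v\in Y\cup Z$ consists of independent fair signs: one sign $\eta_v$, and $\xi_e$ for each $e\in F$ directed out of $v$. In $o_v$ all these signs are $+1$.
- A vertex $h\in H$ consists of the $\xi_e$ for $e\in F$ directed out of $h$. With probability $1/2$ they are all 0, and this value is $o_h$. Otherwise they are independent fair signs. Put $\eta_h=1$.
- A vertex of $U$ is a fair coin.

For $v\in C$, let $\phi_v=\eta_v\prod_{e\ni v}\xi_e$, and give $v$ the conditional distribution $\mu(v)(1+\epsilon\phi_v)$, where $|\epsilon|<1$. The other variables keep their distribution under $\mu$. Since $\phi_v$ averages to zero over the value of $v$, this is a model of $G$. For disjoint $B$ and $U'$,

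$$P_{U'}(B)=\mu(o_B)\sum_{S\subseteq C\setminus U'}\epsilon^{|S|}m(S),$$

where $m(S)$ is the $\mu$-expectation of $\prod_{v\in S}\phi_v$ with $B\cup U'$ fixed at $o$.

A factor that occurs only once in this product makes the expectation zero, unless it is fixed at $+1$. Also $\phi_h=0$ when $h\in H$ is fixed. Hence $m(S)=0$ unless

1. $S\cap(Y\cup Z)\subseteq B$ and $S\cap H\cap B=\emptyset$; and
2. every edge of $F$ with exactly one end in $S$ is directed out of a fixed vertex of $Y$.

Let $q=(Y,Z',U')$ and $B=Y\cup Z'$. The set $S=C$ contributes exactly when $s\le q$, and then $m(C)=2^{-|H|}$.

If $Y=\emptyset$, then $F$ is connected, so only $\emptyset$ and $C$ can contribute. The terms of the identity with this $Y$ sum to a constant plus $\hat c(s)\log(1+2^{-|H|}\epsilon^{|C|})$. Hence $\hat c(s)=0$.

If $Y\ne\emptyset$, consider the denominator of $[q]$, for which $B=Z'$. A contributing $S$ is a union of blocks and misses $Y$, so it is empty. The denominator is thus $\mu(o_{Z'})$. The terms of the identity with this $Y$ therefore sum to a polynomial in $\epsilon$, whose coefficient of $\epsilon^{|C|}$ is $\mu(o_Y)2^{-|H|}\hat c(s)$. Again $\hat c(s)=0$. ■

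### Proof of Lemma 9

Write $\mathrm{An}$ for ancestors in $M$. Every directed edge of $G$ is in $M_0$, and hence in $M$. Let $G'$ have the directed edges of $M$, together with $a\leftrightarrow b$ whenever $G$ has a bi-directed path from $a$ to $b$ within $\mathrm{An}(\{a,b\})$. Then $G\subseteq G'$.

*The MAG of $G'$ is $M$.* An edge of $M$ between $a$ and $b$ yields an inducing path in $G$, which lies within $\mathrm{An}(\{a,b\})$. If that path is out of $a$, then $a$ is an ancestor of $b$, and the edge is $a\to b$. So the path has an arrowhead at each end where the edge has one. In particular $M\subseteq G'$.

Suppose $G'$ has an inducing path between vertices $c,d$ that are non-adjacent in $M$. Replacing its edges by the corresponding paths of $G$ gives a collider walk in $G$ within $\mathrm{An}(\{c,d\})$. So $c$ and $d$ are m-connected in $G$ given $\mathrm{An}(\{c,d\})\setminus\{c,d\}$, and therefore also in $M$. But a path of $M$ that is m-connecting given this set is inducing, a contradiction. As $G'$ and $M$ have the same ancestor relations, the MAG of $G'$ is $M$.

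Concatenating paths in $G$ also shows that

$$v\leftrightarrow u\leftrightarrow k\ \text{ and }\ u\to k\ \text{ in }G',\ \ v\ne k,\quad\text{imply}\quad v\leftrightarrow k\text{ in }G'.\tag{4}$$

*The blocks of $G'$.* Fix $q$, and let $S$ be a block in $G'$. Choose $r\in S$ in $Y$ if possible, failing that outside $Z$, and failing that last in a topological order of $M$. Let $K\subseteq S$ be the block of $r$ in $M$.

We claim that there are no $u\in K$ and $v\in S\setminus K$ with $u\prec v$. Given such a pair, $u\in Z$, since otherwise $u\to v$ is a link. So every link of $M$ at $u$ is into $u$. By Lemma 21(a), its other end $u'$ is either linked to $v$ in $M$, which is impossible, or satisfies $u'\prec v$. Repeating the argument, every vertex of $K$ is in $Z$ and is a parent of $v$. This contradicts the choice of $r$.

Let $S'$ consist of $K$ and those $u\in S$ for which $G'$ has both $u\to k$ and $u\leftrightarrow k$, for some $k\in K$. By Proposition 7(a), an edge of $G'$ that is not in $M$ is parallel to an invisible edge. So by the claim, every link of $G'$ at a vertex of $K$ leads into $S'$.

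Now let $u\in S'\setminus K$, with $k$ as above. Then $u\in Z$, so every link at $u$ is into $u$. If the link is $v\to u$, then $v\to k$ is a link by Lemma 21(a), and $v\in K$. If it is $v\leftrightarrow u$, then by (4) either $v=k$ or $v$ is linked to $k$. In all cases $v\in S'$. Thus $S'$ is closed under links, and $S=S'\subseteq K^+$.

This proves the lemma when $Y=\emptyset$. Otherwise apply it to each block of $G'$ that meets $Y$, and note that the core in $M$ is contained in the core in $G'$. ■

### Proof of Lemma 10

Fix a topological order of $M$. For each $x$ with an invisible edge into $K$, let $f(x)$ be the last $k\in K$ with $x\prec k$. Form $G$ by adding the *new* edges $x\leftrightarrow f(x)$ to $M$. Ancestor relations are unchanged, so we need only exclude inducing paths between vertices $c,d$ that are non-adjacent in $M$.

Suppose there is one. Among the collider walks of $G$ between $c$ and $d$ that lie within the ancestors of $\{c,d\}$, choose one with the fewest occurrences of new edges. It has at least one, since $M$ is maximal. Choose a new edge $x\leftrightarrow k$ on it, with $k=f(x)$ as late as possible. Follow the walk from $k$ through this edge to its end, as $k,v_0,\dots,v_m$ with $v_0=x$. Let $j$ be largest with $v_j\prec k$.

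*Case 1: $j=m$.* Replace this part of the walk by the edge $k\leftarrow v_m$.

*Case 2: $j<m$, and the edge between $v_j$ and $v_{j+1}$ is in $M$.* That edge is into $v_j$. By Lemma 21(a) and the choice of $j$, $M$ has an edge from $v_{j+1}$ into $k$ with the same mark at $v_{j+1}$. Replace $k,v_0,\dots,v_{j+1}$ by it.

*Case 3: $j<m$, and that edge is new.* If $v_j=f(v_{j+1})$, transitivity gives $v_{j+1}\prec k$, contrary to the choice of $j$. So $v_{j+1}=f(v_j)$. This vertex is no earlier than $k$, because $v_j\prec k$. It is no later, by the choice of $k$. Hence $v_{j+1}=k$, and we cut out the closed subwalk.

Each case gives a collider walk on a subset of the same vertices with fewer new edges, a contradiction. The last assertion holds because each $x\in S\setminus K$ is a parent of $f(x)\in K$ and is linked to it. ■

### Proof of Lemma 14

The assertion about the root follows from Lemma 22(a), and those about districts follow from Lemma 22(b). So let $W$ be an anchor that is not a district. Let $A\subseteq\hat A$ be the set of ancestors of $W\cup Z$ in $M-U$. Links will refer to $(W,Z,U)$ in $M$.

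By Lemma 22(a), every bucket that meets $\hat A$ meets $A$. With Proposition 7(b), this shows that a vertex outside $U$ with a $\mathcal P^*$-child in $\hat A$ belongs to $A$.

Call a bucket *entered* if some firm link within $R$ has an arrowhead, in $\mathcal P^*$, at one of its vertices. By Proposition 7(b), all vertices of $\hat A$ in an entered bucket belong to $R$. Every vertex of $R\cap Z$ is in an entered bucket, since it has a firm link and that link must be into it.

*Step 1: $R\cap A\subseteq K$.* Let $x\in R\cap A$. Among the shortest paths of firm links from $x$ to $W$, choose one with the fewest vertices outside $A$. Suppose it has such a vertex, and let $v$ be the last of them in a topological order of $M$.

The vertex $v$ is interior, and its children are outside $A$. So both of its edges on the path are into $v$ in $M$. Let $a,b$ be their other ends.

- If both are circle edges, then $a-b$ is a firm link.
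- If exactly one is, then Proposition 7(b) gives a firm link between $a$ and $b$.
- If neither is, then $a$ and $b$ have firm links to a vertex of $A$ in the bucket of $v$, which can replace $v$.

Each possibility contradicts the choice of path. So the path lies in $A$, and its edges are links. Hence $x\in K$.

*Step 2: $K$ is contained in the set $R'$ consisting of $R$ and the vertices of $Z$ with a circle parent in $R$.* We show that $R'$ is closed under links. Let $u\in R'$ be linked to $v$.

Suppose $u\in R$. If the link is firm, then $v\in R$. Otherwise it is a circle edge whose head is in $Z$. If the head is $v$, then $v\in R'$. If the head is $u$, the bucket is entered and $v\in R$.

Suppose $u\in Z\setminus R$ has a circle parent $h\in R$. The bucket is not entered, so $h\notin Z$. The link is into $u$. If it is a circle edge, then $v=h$ or $v-h$ is a firm link. If it is not, Proposition 7(b) gives a firm link between $v$ and $h$. Either way $v\in R$.

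*Step 3: if $v\in R$ has no circle parent in $R$, and its bucket is not entered, then $v\in A$.* Follow a path of firm links from $v$ toward $W$ along its initial circle edges, reaching $e$. Either $e\in W$, or the next edge is directed out of $e$ in $\mathcal P^*$. So $e\in A$. The path from $v$ to $e$ lies in $R$, so it avoids $U\cup N(v)$. Lemma 22(a) gives $v\in A$.

*Membership in $K$.* For $x\notin Z$, Steps 1 and 2 show that $x\in K$ exactly when $x\in R\cap A$. By Lemma 22(a), this says that $x$ is inside.

Let $x\in Z$. If $x\in K$, it is inside by Step 2. If $x\in R$, it is in $K$ by Step 1. If $x\notin R$ has a circle parent $h\in R$, then $h\in A\setminus Z$. So $h\in K$ and $h\to x$ is a link, which gives $x\in K$.

*Membership in $K^+$.* It remains to treat $x\in Z\setminus K$. Then $R$ misses $N(x)\cup\{x\}$, and the bucket of $x$ is not entered.

If $x\prec k$ for some $k\in K$, then $k$ is exposed by Lemma 22(b). By Step 2, either $k$ or one of its circle parents is in $R$. By Lemma 22(c) that vertex is exposed, so $x$ is responsive.

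Conversely, let $v$ be the exposed vertex of $R$ that is earliest in a topological order. By Lemma 22(c), it has no circle parent in $R$. If its bucket is not entered, then $v\in A$ by Step 3. If its bucket is entered, that bucket differs from the bucket of $x$ and contains a vertex of $R\cap A$, which is exposed by Lemma 22(c). In both cases Step 1 gives an exposed vertex in $K$. By Lemma 22(b), $x\in K^+$. ■

### Proof of Lemma 18

There are at most $n$ anchors, so it suffices to treat one. The recursion below follows the clique-picking method of Wienöbst et al. (2021).

Let $D$ be a connected set in the circle graph whose set $\partial D$ of outside neighbors is a clique. Call an orientation of the circle edges that meet $D$ *proper* if it is acyclic, directs the edges from $\partial D$ into $D$, and gives each $x\in D$ a clique $N(x)$ of parents. It *allows* a set $T\subseteq D$ if

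- every vertex of $D$ that is inside belongs to $T$;
- every vertex of $T$ is responsive; and
- the root satisfies (P3), if it lies in $D$.

Let $\mathcal F_D$ be the family of sets allowed by some proper orientation. By Lemma 14, the family for the anchor is the product of the $\mathcal F_D$ over the buckets $D$.

*Decomposing an orientation.* Take a proper orientation and a topological order. The first vertex $v$ of $D$ reaches every other vertex of $D$ by a directed path, since chordless paths from $v$ within $D$ are directed. A vertex of $\partial D$ adjacent to the end of such a path is adjacent to each preceding vertex, because parent sets are cliques. So $v$ is adjacent to all of $\partial D$.

Start with $C=\partial D$, and repeatedly add the earliest vertex of $D\setminus C$ that is adjacent to all of $C$. By induction, the parents of each added vertex are exactly the current members of $C$. Indeed, the vertex is a parent of none of them, so they are all its parents, and any further parent would be an earlier candidate.

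The process ends with a maximal clique $C$ of the circle graph such that $\partial D\subsetneq C\subseteq D\cup\partial D$. The orientation is proper on each component $D'$ of $D\setminus C$. Conversely, for any such $C$, any ordering of $C\cap D$ combines with any proper orientations of these components to give a proper orientation for $D$. Therefore

$$\mathcal F_D=\bigcup_C\Bigl(\mathcal B_{C,D}\otimes\bigotimes_{D'}\mathcal F_{D'}\Bigr).$$

Here $\mathcal B_{C,D}$ is the family of subsets of $C\cap D$ allowed by some ordering of $C\cap D$, with $N(x)$ consisting of $\partial D$ and the predecessors of $x$.

The circle graph is chordal, since a principal MAG exists. So it has at most $n$ maximal cliques. Every $D'$ is a component of the circle graph minus a maximal clique. Hence only $O(n^2)$ sets $D$ occur. It remains to describe $\mathcal B_{C,D}$.

*One exposed vertex suffices.* Suppose an ordering allows $T$, and some member of $T$ is not inside. Let $x$ be the last such member, and let $v\in R$ be exposed to it. We claim that $v$ is exposed to every predecessor $x'$ of $x$.

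The vertex $v$ is adjacent to all of $N(x')\cup\{x'\}\subseteq N(x)$. If $x-v$, then $x'-v$, and we are done. Otherwise $x'\to v$ is in $\mathcal P^*$, since an edge from $v$ into $x'$ would give one into $x$ by Proposition 7(b). A witness for $x'\to v$ in $\mathcal P^*$ would give a witness for $x\to v$: stop it at $x$ if it passes through $x$, and otherwise redirect its last edge to $x$ by Proposition 7(b). This proves the claim.

We may therefore take a union over $v\in R$, requiring each member of $T$ to be inside, or to lie in $Z$ and have this $v$ exposed.

*Four pivots suffice.* For fixed $v$, the ordering affects the conditions on a vertex $x$ only in the following ways.

- Let $B$ be $W\cup Z$ or $Z$. Let $E_B$ be the set of $e\in C\cap D$ with a possibly directed path to $B$ that avoids $U\cup(C\setminus\{e\})$. A possibly directed path from $x$ to $B$ avoiding $U\cup N(x)$ exists exactly when $x\notin U$ and $x$ is no later than the last member of $E_B$. To see necessity, take the last vertex of $C$ on the path. For sufficiency, go from $x$ to that member and follow its path.
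- $R$ meets $N(x)\cup\{x\}$ exactly when it meets $\partial D$, or $x$ is no earlier than the first member of $R\cap C\cap D$.
- $v$ is exposed to $x$ given $N(x)$ exactly when it is exposed given $\partial D$, and $x$ is no later than the first vertex of $C\cap D$ not adjacent to $v$. Here $v$ counts as not adjacent to itself.

Call these first and last members *pivots*. There are at most four. If one of the defining sets is empty, the corresponding condition does not depend on the ordering.

Fix $v$, the pivots and their relative order. There are $O(n^5)$ choices. Every other vertex can be placed in any gap before, between or after the pivots, provided it does not displace a pivot as the first or last member of its set. This restriction concerns each vertex separately. The gap of a vertex determines all the conditions on it. So for each consistent choice, the allowed sets form a product of families on single vertices. Thus $\mathcal B_{C,D}$ is a union of polynomially many such products, each computable in polynomial time. ■
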